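# Nonlinear control functions in short panels: Identification and the value of an additional period

Claude

*Autonomous unpublished manuscript*

## Abstract

When the first stage of a triangular panel data model contains a fixed effect, its errors can be recovered only in deviations from their individual means. This is enough for a linear control function, but a nonlinear one depends on the errors in levels. We show that the structural coefficient is nevertheless identified with $T\ge2$ periods, and we find its minimax rate of estimation. If the first-stage errors have a bounded density, the rate is $(N\log^{T-2}N)^{-1/3}$, so each additional period is worth one logarithm. An estimator based on divided differences in the first-stage residuals attains it. If the density has Hölder smoothness $r>0$, the rate is $N^{-(r+1)/(2r+3)}$ for every $T$. Knowing the shape of the control function rarely helps. For $T\ge3$ and an analytic control function known up to a linear term, uniform $\sqrt N$-consistency is possible if and only if its second derivative solves a homogeneous linear differential equation with constant coefficients of order at most $T-2$. Otherwise the rate is the same as for an unknown control function.

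## 1 Introduction

Triangular panel data models deal with two kinds of confounding. Fixed effects absorb the part that is constant over time, and a function of the first-stage error absorbs the rest. Avila Márquez (2025) studies such a model with a machine-learned first stage and a linear control function. Remark 1 of that paper calls linearity crucial: a nonlinear control function would require the first-stage errors in levels, and these cannot be separated from the first-stage fixed effect. We ask how much is lost by not having the levels, and how much of the loss additional periods repair.

The air pollution example in that paper shows why the question matters. Wind direction may change the dispersion of pollution shocks as well as mean exposure. If the unobserved determinants of school performance are nonlinear in these shocks, wind direction can be correlated with the structural error although the control function restriction holds. Instrumental variables (IV) estimation is then inconsistent.

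Leaving covariates aside, the model is, for $i\le N$ and $t\le T$,

$$y_{it}=x_{1it}\beta_1+\alpha_i+h(u_{it})+\omega_{it},\qquad \mathbb E[\omega_{it}\mid z_i,u_i,\alpha_i,\eta_i]=0,$$

$$x_{1it}=g(z_{it})+\eta_i+u_{it},\qquad \mathbb E[u_{it}\mid z_i,\eta_i]=0 .$$

The effects $\alpha_i$ and $\eta_i$ may depend on the instruments in any way. The linear specification is $h(u)=\rho u$.

We make three contributions. First, $\beta_1$ is identified for an unknown smooth $h$ under the rank condition of the linear model. The weights of a divided difference depend only on the gaps between its nodes, so they can be computed without knowing $\eta_i$.

Second, we find the minimax rate for every fixed $T$, logarithmic factors included.

Third, we determine which control functions escape this rate. For analytic $h$, define

$$\operatorname{ord}(h)=\dim\operatorname{span}\{h'',h''',\dots\}.$$

This is the lowest order of a homogeneous linear differential equation with constant coefficients solved by $h''$. It is $p-1$ for a polynomial of degree $p\geq1$, one for $e^u$, two for $\sin u$, and infinite for $\tanh u$. With $T\ge3$, a known first stage, and $h$ known up to a linear term, the parametric rate is attainable exactly when $T\ge\operatorname{ord}(h)+2$. For example, adding a known cubic term to $\rho u$ raises the number of periods needed from two to four.

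Section 2 discusses related work and Section 3 states the model. Sections 4 and 5 give the identification argument and the estimators. Section 6 contains the main theorems, Section 7 compares them with IV estimation, and Section 8 concludes. Proofs are in the Appendix.

## 2 Other related literature

The model is a panel version of that of Newey, Powell and Vella (1999), with a linear structural equation. Kim and Petrin (2011) discuss how control function and IV restrictions differ. Laage (2024) obtains $\sqrt N$-consistency in panels with nonparametric control functions. There the control variables are identified functions of the data, and the structural error is mean independent of the regressors given these controls. The residuals $\eta_i+u_{it}$ need not have this property, because the law of $\eta_i$ given the residuals can depend on the instruments. Tiwari (2021) obtains control functions from a correlated random effects specification. Baiardi, Clarke, Naghi and Polselli (2026) use machine learning under IV restrictions.

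Removing an unknown function by comparing observations with nearly equal arguments is the idea of Ahn and Powell (1993) and, within individuals, of Kyriazidou (1997). Our estimator for smooth densities adapts Kyriazidou's, and its rate has a familiar form. Related irregular estimators for random coefficient panels are given by Graham and Powell (1997 onwards in this literature's terminology, "stayer" estimators; see Graham and Powell, 2012) and by Chen, Jin and Ren (2026). Differences that annihilate polynomials appear in Gasser, Sroka and Jennen-Steinmetz (1986).

Our $\sqrt N$-consistent estimator projects out the fixed effects, as in Chamberlain (1992) and Bonhomme (2012). The question of which functional forms permit $\sqrt N$-consistency follows Chamberlain (2010), who studies binary choice.

To our knowledge, the logarithmic rate, the lower bounds and the characterization through $\operatorname{ord}(h)$ are new.

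## 3 The Setup

Let $w_{it}=(\tilde x_{it},z_{it})$ collect the exogenous covariates and instruments. Dropping $t$ denotes stacking over the $T\ge2$ periods. Write $X_i=[x_{1i},\tilde X_i]$ and $g_i=(g(w_{it}))_{t\le T}$. Let $\iota$ be the vector of ones and $W=I_T-\iota\iota'/T$ the within transformation. Scalar functions act on vectors entry by entry. Fix $M\ge1$, $C_0\ge1$ and $r\ge0$.

**Assumption 1.** Individuals are independent and identically distributed, and

$$y_i=X_i\beta+\alpha_i\iota+h(u_i)+\omega_i,\qquad \mathbb E[\omega_i\mid w_i,u_i,\alpha_i,\eta_i]=0,\tag{1}$$

$$x_{1i}=g_i+\eta_i\iota+u_i,\qquad \mathbb E[u_i\mid w_i,\eta_i]=0.\tag{2}$$

The entries of $\tilde X_i$, $g_i$ and $u_i$ are bounded by $M$, and $\mathbb E[\|\omega_i\|^4\mid w_i,u_i,\alpha_i,\eta_i]\le C_0$.

These are the conditional mean restrictions of equations (1)–(2) in Avila Márquez (2025), with both effects written in the conditioning set of (1). The errors may be heteroskedastic and serially dependent. The formal setup of that paper also imposes IV exogeneity and i.i.d. errors. We impose neither; see Section 7.

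Let $\|\cdot\|_0$ be the supremum norm on $\mathbb R^T$. For $r>0$, let $\|\cdot\|_r$ be the Hölder norm: it bounds the derivatives up to order $k=\lceil r\rceil-1$ and the Hölder constants, with exponent $r-k$, of those of order $k$.

**Assumption 2.** Given $(w_i,\eta_i)$, the vector $u_i$ has a density $p$ with $\|p\|_r\le C_0$ and $p\ge1/C_0$ on $[-1/C_0,1/C_0]^T$.

The lower bound ensures that some individuals have similar errors in different periods. When $r=0$, no continuity is required.

**Assumption 3.** With $Z_i=W[g_i,\tilde X_i]$, the smallest eigenvalue of $\mathbb E[Z_i'Z_i]$ is at least $1/C_0$.

This is the usual strong-instrument condition: the transformed first stage is not collinear with the transformed covariates.

**Assumption 4.** The derivatives of $h$ of orders $1,\dots,\max(T-1,\lceil r\rceil+1)$ are continuous and bounded by $C_0$ on $[-5M,5M]$.

Let $\mathcal P_r$ be the set of models satisfying Assumptions 1–4. Note that $\mathcal P_r\subset\mathcal P_0$. Define

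$$\mu_r(\epsilon)=\begin{cases}\epsilon\log^{T-2}(1/\epsilon),&r=0,\\ \epsilon^{1/(r+1)},&r>0,\end{cases}\qquad\quad \epsilon_N=\begin{cases}(N\log^{T-2}N)^{-1/3},&r=0,\\ N^{-(r+1)/(2r+3)},&r>0.\end{cases}$$

In both cases $N\epsilon_N^2\mu_r(\epsilon_N)$ is bounded away from zero and infinity.

## 4 Identification

The transformed first stage $Wg_i=\mathbb E[Wx_{1i}\mid w_i]$ is identified, and therefore so is $Wu_i$. For $v\in\mathbb R^T$ with distinct entries, let

$$\Pi_s(v)=\prod_{t\ne s}(v_s-v_t),\qquad A(v)=\Big(\sum_s\Pi_s(v)^{-2}\Big)^{1/2},\qquad a_s(v)=\frac1{A(v)\Pi_s(v)} .$$

The vector $a(v)$ has length one. Neither $a$ nor $A$ changes when a constant is added to every entry of $v$. Hence $a(u_i)$ and $A(u_i)$ can be computed from $Wu_i$.

In terms of the divided difference $\varphi[v_1,\dots,v_T]=\sum_s\varphi(v_s)/\Pi_s(v)$,

$$a(v)'\varphi(v)=\frac{\varphi[v_1,\dots,v_T]}{A(v)},\qquad |a(v)'\varphi(v)|\le\frac{\sup|\varphi^{(T-1)}|}{A(v)},\tag{3}$$

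where the supremum is over the interval spanned by $v$. Thus $a(u_i)$ removes $\alpha_i$ exactly. When $A(u_i)\ge1/b$, it also removes $h(u_i)$ up to an error of at most $C_0b$.

**Proposition 1 (Identification).** *Let $a_i=a(Wu_i)$ and $I_i=\mathbf 1\{A(Wu_i)\ge1/b\}$. In every model in $\mathcal P_0$,*

$$\beta=\lim_{b\downarrow0}\ \mathbb E[I_iX_i'a_ia_i'X_i]^{-1}\,\mathbb E[I_iX_i'a_ia_i'y_i].$$

The proof is in Appendix A.3.

**Example (two and three periods).** For $T=2$, the formula is a first-difference regression among individuals with $|u_{i2}-u_{i1}|\le\sqrt2\,b$. For $T=3$, it also uses an individual whose errors are $(0,\sqrt b,2\sqrt b)$. A comparison of any two of these periods generally has bias of order $\sqrt b$, but the second divided difference has bias $O(b)$. Admitting every configuration with a small *product* of gaps raises the usable share of the sample from order $b$ to order $b\log(1/b)$. With $T$ periods the share is of order $b\log^{T-2}(1/b)$.

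## 5 Divided-difference control function estimation

**First step.** Divide the individuals into a fixed number of folds, with sizes proportional to $N$. Estimate $\mathbb E[Wx_{1i}\mid w_i]$ from the $(w,x_1)$ data outside the fold of $i$, using a super learner or any other method. Call the prediction $\hat g_i$, and set

$$\hat u_i=Wx_{1i}-\hat g_i,\qquad \hat Z_i=[\hat g_i,W\tilde X_i].$$

**Assumption 5.** The entries of $\hat g_i$ sum to zero and are bounded by $2M$, and $\mathbb E\|\hat g_i-Wg_i\|\le\delta_N\to0$.

The first two requirements can be enforced by projection. If $g$ is known, take $\delta_N=0$.

**Second step.** There are three versions.

*(a) Unknown $h$, bounded density.* Let $\hat a_i=a(\hat u_i)$, $\hat I_i=\mathbf 1\{A(\hat u_i)\ge1/b\}$, and

$$\hat\beta_{\rm DD}=\hat G^{-1}\sum_i\hat I_iX_i'\hat a_i\hat a_i'y_i,\qquad \hat G=\sum_i\hat I_iX_i'\hat a_i\hat a_i'X_i .$$

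This is least squares with one transformed observation for each selected individual. Its variance estimator is

$$\hat\Sigma=\hat G^{-1}\Big(\sum_i\hat I_iX_i'\hat a_i\hat a_i'X_i\,\{\hat a_i'(y_i-X_i\hat\beta_{\rm DD})\}^2\Big)\hat G^{-1}.$$

*(b) Unknown $h$, smooth density.* Let $K$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. Write $K_b=K(\cdot/b)/b$. Let $\Delta_{st}$ denote the period-$t$ value minus the period-$s$ value, with regressors written as columns. Set

$$\hat\beta_K=\Big(\sum_i\sum_{s<t}K_b(\Delta_{st}\hat u_i)\,\Delta_{st}\hat Z_i\,\Delta_{st}X_i'\Big)^{-1}\sum_i\sum_{s<t}K_b(\Delta_{st}\hat u_i)\,\Delta_{st}\hat Z_i\,\Delta_{st}y_i .$$

*(c) Control function of low order.* Suppose $Q(\partial)h''=0$, where $\partial$ denotes differentiation and $Q$ is a known real polynomial of degree $T-2$. The spaces

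$$\mathcal F=\{\varphi:Q(\partial)\varphi''=0\},\qquad \mathcal V=\{\psi:Q(\partial)\psi'=0\}\subset\mathcal F$$

have dimensions $T$ and $T-1$. Fix $\varphi\in\mathcal F\setminus\mathcal V$. Let $P(v)$ be the projection onto the orthogonal complement of $\{\psi(v):\psi\in\mathcal V\}$ in $\mathbb R^T$. Regress $P(\hat u_i)y_i$ on $P(\hat u_i)\hat Z_i$ and $P(\hat u_i)\varphi(\hat u_i)$, and let $\hat\beta_Q$ be the coefficient on the first block.

For $T=2$, version (c) is the linear control function regression. For $Q(\partial)=\partial^{T-2}$, it covers all polynomials $h$ of degree at most $T-1$, with unknown coefficients.

## 6 Large sample properties

### 6.1 Attainable rates

The stochastic orders below are uniform over the models in $\mathcal P_r$ that satisfy Assumption 5 with a given sequence $\delta_N$.

**Theorem 1 (Unknown control function).** *Let Assumptions 1–5 hold.*

1. *If $r=0$ and $b=\epsilon_N$, then $\hat\beta_{\rm DD}-\beta=O_p(\epsilon_N+\delta_N)$.*
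2. *Suppose $\operatorname{Var}(\omega_i\mid w_i,u_i,\alpha_i,\eta_i)\succeq I_T/C_0$. If $b\to0$, $N\mu_0(b)\to\infty$ and $N\mu_0(b)(b+\delta_N)^2\to0$, then $\hat\Sigma^{-1/2}(\hat\beta_{\rm DD}-\beta)\to_d\mathcal N(0,I)$.*
3. *If $r>0$ and $b=N^{-1/(2r+3)}$, then $\hat\beta_K-\beta=O_p(\epsilon_N+\delta_N)$.*

**Theorem 2 (Low-order control function).** *Let Assumptions 1–5 hold and let $h\in\mathcal F$. Then $\hat\beta_Q-\beta=O_p(N^{-1/2}+\delta_N)$.*

The proofs are in Appendices A.3 and A.4.

**Remark 1.** Suppose $g$ has $d$ arguments and Hölder smoothness $\varsigma$, and the learner attains the usual rate $\delta_N\asymp N^{-\varsigma/(2\varsigma+d)}$. Then $\delta_N=o(\epsilon_N)$ whenever $\varsigma>(r+1)d$. Theorem 2 gives the parametric rate when the first stage is known or is estimated at that rate. None of the three estimators is claimed to be Neyman orthogonal.

### 6.2 The rates cannot be improved

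Fix a law for $w_i$ and a function $g$ that respect the bound $M$ and make $\mathbb E[Z_i'Z_i]$ nonsingular. Fix a real-analytic $h_0:\mathbb R\to\mathbb R$. Let $\mathcal P_r(h_0)$ be the set of models in $\mathcal P_r$ with this law of $w_i$, this $g$, and

$$h(u)=h_0(u)+\rho u\quad\text{for some }|\rho|\le1.$$

An estimator for this class may use the first stage and the entire nonlinear part of the control function.

**Theorem 3 (Lower bound).** *Let $T\ge2$, $r\ge0$ and $\operatorname{ord}(h_0)>\max(T-2,1)$. For every sufficiently large $C_0$ there is $c>0$ such that, for all large $N$,*

$$\inf_{\hat\beta_1}\ \sup_{\mathcal P_r(h_0)}\ \Pr\big(|\hat\beta_1-\beta_1|\ge c\,\epsilon_N\big)\ge\frac14 .$$

*The infimum is over all estimators.*

The proof is in Appendix A.5. It changes $\beta_1$ by an amount of order $\epsilon$ and hides the change by altering the law of $\eta_i$ given the observables. The change remains visible only for a share $O(\mu_r(\epsilon))$ of individuals. The main difficulty is to preserve $\mathbb E[u_i\mid w_i,\eta_i]=0$ exactly.

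**Corollary 1.** *Let $C_0$ be sufficiently large.*

1. *For every $T\ge2$, the minimax rate over $\mathcal P_r$ with a known first stage is $\epsilon_N$. The same rate is attained with a learned first stage if $\delta_N=O(\epsilon_N)$.*
2. *For $T\ge3$, a uniformly $\sqrt N$-consistent estimator on $\mathcal P_r(h_0)$ exists if and only if $T\ge\operatorname{ord}(h_0)+2$. Otherwise the minimax rate on $\mathcal P_r(h_0)$ is $\epsilon_N$.*

*Proof.* For part 1, combine Theorem 1 with Theorem 3 for $h_0(u)=u^{T+1}$. For part 2, suppose $\operatorname{ord}(h_0)\le T-2$. Multiply the minimal polynomial of $h_0''$ by a power of $\partial$ to obtain $Q$ of degree $T-2$, and apply Theorem 2 with $\delta_N=0$. In the other case apply Theorems 1 and 3. ∎

**Remark 2 (an exception with two periods).** The threshold $\max(T-2,1)$ reflects an additional moment condition. Let $T=2$ and $\operatorname{ord}(h)=1$. Up to a constant, $h(u)$ is then $\rho u+cu^2$ or $\rho u+ce^{\lambda u}$ with $\lambda\neq0$. Put $v=x_1-g=\eta\iota+u$ and $\Delta=\Delta_{12}$, and let $\eta$ be bounded. Then

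$$\Delta(v^2)-\Delta(u^2)=2\eta\,\Delta u,\qquad \frac{\Delta v}{\Delta e^{\lambda v}}\,\Delta e^{\lambda u}=e^{-\lambda\eta}\Delta u .$$

Both right-hand sides have mean zero given $(w,\eta)$. The two cases therefore satisfy, respectively,

$$\mathbb E[\Delta y-\Delta X'\beta-c\,\Delta(v^2)\mid w]=0,\qquad \mathbb E\Big[\frac{\Delta v}{\Delta e^{\lambda v}}(\Delta y-\Delta X'\beta-\rho\Delta v)\,\Big|\,w\Big]=0 .$$

These moments have finite variance, so standard GMM applies under its rank condition. Theorem 3 shows that with three or more periods, the zero mean of $u_i$ brings no such exception.

## 7 Comparison with the plug-in IV estimator

Avila Márquez (2025) shows that the Orthogonal Super Learner Control Function estimator equals IV with the learned instrument. Under the within transformation, its population value in our model is

$$\beta+\mathbb E[Z_i'Z_i]^{-1}\,\mathbb E[Z_i'h(u_i)].$$

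The second term is zero if $h$ is linear. It is also zero if $\mathbb E[h(u_{it})\mid w_i]$ does not vary with $t$, as the IV exogeneity assumption of that paper implies. A researcher who accepts that assumption does not need a linear control function.

Without it the term can be nonzero. Take no covariates, $g(z)=z$, and $z_{it}$ independent and uniform on $[-1,1]$. If $h(u)=u^2$ and $\operatorname{Var}(u_{it}\mid z_i)=\sigma^2(1+z_{it}/2)$, the inconsistency is $\sigma^2/2$ for every $T$.

At the other extreme, suppose $\eta_i$ and $g$ were known. Then (1) would be a partially linear fixed-effects regression, which admits $\sqrt N$-consistent estimation under standard conditions (Baltagi and Li, 2002). The slow rates thus arise from combining a nonlinear control function with an unobserved first-stage effect, in the absence of IV exogeneity.

## 8 Conclusions

Linearity of the control function is not needed for identification in a short triangular panel, but it does determine the attainable rate. An unknown smooth control function gives the rate $(N\log^{T-2}N)^{-1/3}$ with bounded densities and $N^{-(r+1)/(2r+3)}$ with smooth ones. Among analytic control functions, a fixed number of periods restores the parametric rate only for exponential polynomials.

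The lower bound concerns the model defined by conditional means. Further restrictions, such as independence of the errors over time or from the fixed effects, define smaller models whose rates we have not determined.

## Appendix

### A.1 Notation

We drop the index $i$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $N$, $b$, $\epsilon$ or the model within the class considered. Matrix inequalities refer to the positive semidefinite order, and $e_1$ is the first unit vector. Let

$$d(v)=\min_{s<t}|v_s-v_t|,\qquad \Lambda(v)=\Big(\sum_{s<t}(v_s-v_t)^{-2}\Big)^{1/2}.$$

Then $\Lambda\asymp1/d$ and $A\asymp1/\min_s|\Pi_s|$.

We use the following fact several times.

**(S)** A $T\times T$ matrix that commutes with all permutation matrices and annihilates $\iota$ equals its trace times $W/(T-1)$.

Indeed, such a matrix has equal diagonal entries and equal off-diagonal entries.

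### A.2 A volume calculation

**Lemma 1.** *Let $\mathcal C=[-c,c]^T$. As $\epsilon\downarrow0$,*

$$\operatorname{vol}\{v\in\mathcal C:A\Lambda^r\ge1/\epsilon\}\lesssim\mu_r(\epsilon),\qquad \int_{\mathcal C}\mathbf 1\{A\ge1/\epsilon\}\,aa'\,dv\gtrsim\mu_0(\epsilon)W .$$

*Proof.* The set $\{x\in[0,1]^{T-1}:\prod_jx_j\le\epsilon\}$ has volume

$$\epsilon\sum_{j=0}^{T-2}\frac{\log^j(1/\epsilon)}{j!}\asymp\mu_0(\epsilon).$$

Using $v_s$ and the differences $v_t-v_s$ as coordinates, we get $\operatorname{vol}\{v\in\mathcal C:|\Pi_s|\le\epsilon\}\asymp\mu_0(\epsilon)$. Hence $\operatorname{vol}\{v\in\mathcal C:A\ge1/\epsilon\}\asymp\mu_0(\epsilon)$. This proves the first claim for $r=0$. The second follows from (S), because $a$ is permutation equivariant, $a'\iota=0$ and $\|a\|=1$.

Let $r>0$. On the set in question, $d^r|\Pi_s|\lesssim\epsilon$ for some $s$. Let $\{j,k\}$ be a closest pair, labelled so that $k\ne s$. Since $|v_s-v_k|\ge|v_j-v_k|$,

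$$|v_j-v_k|^{r+1}\prod_{t\notin\{s,k\}}|v_s-v_t|\lesssim\epsilon .$$

Given the other coordinates, $v_k$ lies in an interval of length $\lesssim\epsilon^{1/(r+1)}\prod_{t\notin\{s,k\}}|v_s-v_t|^{-1/(r+1)}$. The product is integrable because $1/(r+1)<1$. Sum over $s,j,k$. ∎

### A.3 Proofs of Proposition 1 and Theorem 1

Work within one fold, and let $\mathbb E_*$ denote expectation given its training data. Under $\mathbb E_*$, the individuals in the fold are i.i.d., and $\xi=\hat g-Wg$ is a bounded function of $w$ with $\mathbb E_*\|\xi\|=O_p(\delta_N)$. Bounds for the full sample follow by adding over the folds.

Let $\bar u=\iota'u/T$. Then $\hat u+\bar u\iota=u-\xi$. Put $c_0=1/(2C_0)$ and $\mathcal C=[-c_0,c_0]^T$. Assumption 2 gives:

**(D)** Given $w$, the density of $u-\xi$ is at most $C_0$ and vanishes outside $[-5M,5M]^T$. If $\|\xi\|\le c_0$, it is at least $1/C_0$ on $\mathcal C$.

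**Part 1.** Write $\mu=\mu_0(b)$. By shift invariance, $\hat a$ and $\hat I$ can be evaluated at $u-\xi$. Lemma 1 and (D) give

$$\mathbb E_*[\hat I\mid w]\lesssim\mu,\qquad \mathbb E_*[\hat I\hat a\hat a'\mid w]\gtrsim\mu W\,\mathbf 1\{\|\xi\|\le c_0\}.\tag{4}$$

On $\{\hat I=1\}$, apply (3) at $u-\xi$, first to the identity function and then to $h$. Since $WX=Z+Wu\,e_1'$ and $h$ is Lipschitz,

$$\|\hat a'X-\hat a'Z\|+|\hat a'h(u)|\lesssim b+\|\xi\|.\tag{5}$$

Also, $\hat a'X$ is bounded. By (4), (5), Assumption 3 and Markov's inequality, there are $c,C>0$ such that

$$\lambda_{\min}\big(\mathbb E_*[\hat IX'\hat a\hat a'X]\big)\ge\mu\{c-C(b+\mathbb E_*\|\xi\|)\},\qquad \mathbb E_*\|\hat IX'\hat a\hat a'h(u)\|\le C\mu(b+\mathbb E_*\|\xi\|).\tag{6}$$

We have $\hat a'(y-X\beta)=\hat a'h(u)+\hat a'\omega$, and $\hat IX'\hat a\hat a'\omega$ has mean zero. Setting $\xi=0$ in (6) therefore proves Proposition 1.

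The entries of $\hat IX'\hat a\hat a'X$ and $\hat IX'\hat a\hat a'\omega$ have second moments $O(\mu)$. If $b\to0$ and $N\mu\to\infty$, Chebyshev's inequality shows that the eigenvalues of $\hat G$ are of order $N\mu$ with probability tending to one. It follows that

$$\hat\beta_{\rm DD}-\beta=O_p\big(b+\delta_N+(N\mu)^{-1/2}\big).$$

Take $b=\epsilon_N$.

**Part 2.** By (6), the sum involving $h(u_i)$ is $O_p(N\mu(b+\delta_N))=o_p(\sqrt{N\mu})$.

Now condition on $(w_i,u_i,\alpha_i,\eta_i)_{i\le N}$ and on the fitted first stages. The vectors $\hat I_iX_i'\hat a_i\hat a_i'\omega_i$ are independent with mean zero. Their total covariance $\Omega$ satisfies $\Omega\asymp\hat G$, and their fourth moments sum to $O_p(N\mu)$. Lyapunov's theorem gives a standard normal limit for $(\hat G^{-1}\Omega\hat G^{-1})^{-1/2}(\hat\beta_{\rm DD}-\beta)$.

The fourth-moment bound also shows that the sum of their outer products is $\Omega+O_p(\sqrt{N\mu})$. By (4), (5) and consistency,

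$$\sum_i\hat I_i\{\hat a_i'(y_i-X_i\hat\beta_{\rm DD})-\hat a_i'\omega_i\}^2=o_p(N\mu).$$

By the Cauchy–Schwarz inequality, the middle matrix of $\hat\Sigma$ is $\Omega+o_p(N\mu)$. This proves part 2.

**Part 3.** Fix $s<t$ and write $\Delta=\Delta_{st}$. By Assumption 2, the density $f_{st}(\cdot\mid w)$ of $\Delta u$ is bounded, is Hölder with exponent $\min(r,1)$, and satisfies $f_{st}(0\mid w)\gtrsim1$.

When $K_b(\Delta\hat u)\neq0$, both $\Delta X$ and $\Delta\hat Z$ equal $\Delta Z+O(b+\|\xi\|)$. Hence

$$\mathbb E_*[K_b(\Delta\hat u)\Delta\hat Z\Delta X']=\mathbb E[f_{st}(0\mid w)\Delta Z\Delta Z']+o_p(1).$$

Since $\sum_{s<t}\Delta Z\Delta Z'=TZ'Z$, the sum of the leading terms has eigenvalues bounded away from zero.

Let $p_{st}$ be the density of $(u_s,u_t)$ given $(w,\eta)$, and put

$$B(x)=\int\Big(\int_0^1h'(c+\lambda x)\,d\lambda\Big)p_{st}(c,c+x)\,dc .$$

By Assumptions 2 and 4, the Hölder norm of $B$ of order $r$ is uniformly bounded. Moreover,

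$$\mathbb E_*[K_b(\Delta\hat u)\,\Delta h(u)\mid w,\eta]=\int K(x)(\Delta\xi+bx)B(\Delta\xi+bx)\,dx=O(\|\xi\|+b^{r+1}).$$

For the last bound, expand $B$ about $\Delta\xi$ to degree $\lceil r\rceil-1$. The function $xK(x)$ integrates this polynomial to zero.

The terms in $\omega$ have mean zero, and all summands have second moments $O(1/b)$. Thus $\hat\beta_K-\beta=O_p(b^{r+1}+\delta_N+(Nb)^{-1/2})$. Take $b=N^{-1/(2r+3)}$. ∎

### A.4 Proof of Theorem 2

The space $\mathcal V$ contains the constants and is translation invariant. Hence $P(v)\iota=0$ and $P(v+c\iota)=P(v)$. For $\phi\in\mathcal F$, the function $Q(\partial)\phi'$ is constant, so $\phi(\cdot+c)-\phi\in\mathcal V$. Therefore $P(v)\phi(v)$ is shift invariant as well.

We have $WX=\hat Z+\hat ue_1'$ and $h(u)=h(\hat u+\bar u\iota)+O(\|\xi\|)$. The function $x\mapsto h(x)+\beta_1x$ belongs to $\mathcal F$, so it equals $\kappa\varphi$ plus an element of $\mathcal V$, for some constant $\kappa$. Consequently

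$$P(\hat u)y=P(\hat u)\{\hat Z\beta+\kappa\varphi(\hat u)+\omega\}+O(\|\xi\|).$$

The regressors are bounded. It remains to bound their second-moment matrix from below, for which we use three facts.

- Since $\operatorname{tr}P\ge1$, (S) shows that $\int_{\mathcal C}P(v)\,dv$ is a positive multiple of $W$.
- The vector $\int_{\mathcal C}P(v)\varphi(v)\,dv$ is permutation invariant and orthogonal to $\iota$, so it is zero.
- By analyticity, $\mathcal F$ has dimension $T$ on $(-c_0,c_0)$. Evaluation at $v$ is therefore injective on $\mathcal F$ for $v$ in a nonempty open subset of $\mathcal C$. Hence $\int_{\mathcal C}\|P(v)\varphi(v)\|^2dv>0$.

Together with (D), these give, for every vector $\lambda$ and scalar $\lambda_0$,

$$\mathbb E_*\|P(\hat u)\{\hat Z\lambda+\lambda_0\varphi(\hat u)\}\|^2\gtrsim\mathbb E_*\big[\mathbf 1\{\|\xi\|\le c_0\}(\|\hat Z\lambda\|^2+\lambda_0^2)\big].$$

By Assumptions 3 and 5, the right side is $\gtrsim\|\lambda\|^2+\lambda_0^2$ with probability tending to one. The noise contributes $O_p(N^{-1/2})$ to the least-squares error, and the remainder contributes $O_p(\delta_N)$. ∎

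### A.5 Proof of Theorem 3

Let $n=\max(T-1,2)$. By hypothesis, $h_0'',\dots,h_0^{(n+1)}$ are linearly independent. Divided differences with repeated nodes are defined by continuity, and they are smooth in the nodes. Throughout, $g\in[-M,M]^T$ denotes the vector $g_i$.

**Step 1: choice of supports.** For $s=(s_0,\dots,s_n)$, consider the $n$ functions

$$\eta\mapsto h_0[s_0-\eta,\dots,s_k-\eta],\qquad k=1,\dots,n.\tag{7}$$

At $s=0$ they equal $h_0^{(k)}(-\eta)/k!$, so they are linearly independent modulo constants. Their covariance matrix under the uniform law on $[-1,1]$ is thus positive definite at $s=0$. By continuity, it is positive definite for all $s\in[-L,L]^{n+1}$, for some $L\in(0,1/2]$.

Let $f$ be an even $C^\infty$ density that is positive on $(-L,L)$ and zero elsewhere, and let $\sigma^2$ be its variance. Put

$$p_0(v)=\prod_tf(v_t),\qquad \bar\eta=\frac{\sigma^2}{2TL}\le\frac L4 .$$

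The functions (7) are analytic in $\eta$. Their covariance matrix is therefore also positive definite under the uniform law on $[-\bar\eta,\bar\eta]$. Riemann sums converge uniformly in $s$, so the same holds for the uniform law on some finite symmetric grid $\eta_1,\dots,\eta_J$ in this interval.

Let $\mathcal E=\{q\in\mathbb R^J:\sum_jq_j=0\}$. Let $H(x)$ be the orthogonal projection of $(h_0(x-\eta_j))_{j\le J}$ onto $\mathcal E$. We have shown:

**(I)** For all $s\in[-L,L]^{n+1}$, the vectors $H[s_0,s_1],\dots,H[s_0,\dots,s_n]$ are linearly independent.

In particular, the values of $H$ at any $n+1$ distinct points of $[-L,L]$ are affinely independent.

**Step 2: a family of models.** Let $\theta\in[0,1]$. Let $q(v,g)\in\mathcal E$, defined for $v\in[-L,L]^T$, satisfy for every $g$

$$|q_j|\le\frac1{4J},\qquad \|p_0q_j\|_r\le1\qquad(j\le J),\tag{8}$$

$$\int p_0\,q\,dv=0,\qquad \int p_0\,q\,v_t\,dv=0\qquad(t\le T).\tag{9}$$

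Given $w$, draw $(\eta,v)$ from

$$\Pr(\eta=\eta_j,\ v\in dv\mid w)=p_0(v)\Big\{\frac{1+\eta_j\,\iota'v/\sigma^2}{J}+q_j(v,g)\Big\}dv .$$

Set $u=v-\eta\iota$ and $x_1=g+v$.

The term in braces is at least $1/(4J)$ and sums to one over $j$. So $v$ has density $p_0$ given $w$, whatever $q$ is. By (9), $\Pr(\eta=\eta_j\mid w)=1/J$ and $\mathbb E[v\mid w,\eta]=\eta\iota$, which gives (2). The entries of $u$ are bounded by one. By (8), its conditional density has bounded norm $\|\cdot\|_r$ and is bounded away from zero on $[-L/2,L/2]^T$.

Take $\beta=\theta e_1$ and $h(u)=h_0(u)-\theta u$. Let $\alpha$ be minus the time average of $X\beta+h(u)$. Then

$$X\beta+\alpha\iota+h(u)=m:=W\{\theta g+h_0(v-\eta\iota)\}.$$

Given $(w,v,\eta)$, draw $y$ from the density

$$(2M_y)^{-T}\big(1+3m'y/M_y^2\big)\quad\text{on }[-M_y,M_y]^T.\tag{10}$$

The constant $M_y$ is chosen so large that $|3m'y/M_y^2|\le1/2$ always. The mean of (10) is $m$, so (1) holds with $\omega=y-m$ bounded. For $C_0$ large, every such model belongs to $\mathcal P_r(h_0)$.

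Call its law of observables $\mathsf P_{\theta,q}$. Observing $(w,x_1,y)$ is equivalent to observing $(w,v,y)$. Because (10) is affine in $m$, the density of $y$ given $(w,v)$ is (10) with $m$ replaced by $\mathbb E[m\mid w,v]$. Between $\mathsf P_{0,0}$ and $\mathsf P_{\theta,q}$, this conditional mean changes by

$$\gamma(v,g)=W\big\{\theta g+(\langle q,H(v_t)\rangle)_{t\le T}\big\}.$$

The law of $(w,v)$ does not change. Hence

$$\chi^2(\mathsf P_{\theta,q},\mathsf P_{0,0})\lesssim\mathbb E\|\gamma\|^2.\tag{11}$$

For small $\epsilon>0$, we now construct $q=q^{(1)}+q^{(2)}$ so that $\gamma$ is usually zero.

**Step 3: hiding the change in $\beta_1$.** For $v\in[-L,L]^T$, let $D(v)$ be the matrix with columns $H[v_1,v_2],\dots,H[v_1,\dots,v_T]$. By (I), $D(D'D)^{-1}$ is smooth on a neighborhood of this cube.

For distinct nodes and $c\in\mathbb R^T$, let $c[v]\in\mathbb R^{T-1}$ collect the corresponding divided differences of the data $(v_t,c_t)$. Define

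$$R(v)c=D(D'D)^{-1}c[v].$$

The data $\langle R(v)c,H(v_t)\rangle-c_t$ have zero divided differences of orders $1,\dots,T-1$. Thus

$$\langle R(v)c,H(v_t)\rangle-c_t\quad\text{does not depend on }t.\tag{12}$$

The vector $R(v)c$ is the only element of $\operatorname{span}\{H(v_t)-H(v_s)\}$ with property (12). It follows that $R(\pi v)\pi=R(v)$ for every permutation matrix $\pi$. Also, $R(v)\iota=0$, and $R(v)v=D(D'D)^{-1}e_1$ is bounded.

Let $\zeta_0:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put

$$\zeta(v)=\zeta_0(\epsilon A\Lambda^r),\qquad q^{(1)}=-\theta\,\zeta(v)R(v)g .$$

On the cube, $A\gtrsim\Lambda\gtrsim1$. So $q^{(1)}$ vanishes near ties, and we set it to zero at ties. We claim that

$$\sup|q_j^{(1)}|+\|p_0q_j^{(1)}\|_r\lesssim\theta/\epsilon.\tag{13}$$

The entries of $g[v]$ are linear combinations, with bounded coefficients, of reciprocals of subproducts of the $\Pi_s$. On the cube, each reciprocal is $O(A)$, and each differentiation costs a factor $O(\Lambda)$.

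Next, the property $|\partial^\kappa G|\lesssim G\Lambda^{|\kappa|}$, for each multi-index $\kappa$, holds for $G=(v_s-v_t)^2$. It is preserved under sums, products and real powers of positive functions. It therefore holds for $A\Lambda^r$, and the chain rule gives $|\partial^\kappa\zeta|\lesssim\Lambda^{|\kappa|}$.

On the support of $\zeta$ we have $\epsilon A\le2\Lambda^{-r}$. This gives the supremum bound in (13). It also shows that $F=\epsilon p_0\zeta Rg$, which is smooth on $\mathbb R^T$ when extended by zero, satisfies

$$\|\partial^\kappa F(v)\|\lesssim d(v)^{r-|\kappa|},\qquad|\kappa|\le\lceil r\rceil .$$

For $r>0$, let $k=\lceil r\rceil-1$. The derivatives up to order $k$ are bounded. To check the Hölder condition, take $|\kappa|=k$ and two points with $d(v)\ge d(\tilde v)$.

- If $\|v-\tilde v\|\le d(v)/4$, then $d\ge d(v)/2$ on the segment between them. The mean value theorem gives $\|\partial^\kappa F(v)-\partial^\kappa F(\tilde v)\|\lesssim\|v-\tilde v\|\,d(v)^{r-k-1}\lesssim\|v-\tilde v\|^{r-k}$.
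- Otherwise, both derivatives are $O(d(v)^{r-k})=O(\|v-\tilde v\|^{r-k})$.

This proves (13).

**Step 4: reducing (9) to one equation.** Suppose $q=U(v)g$, where $U(v):\mathbb R^T\to\mathcal E$ is linear and bounded in $v$, with

$$U(\pi v)\pi=U(v),\qquad U(v)\iota=0.\tag{14}$$

Each row of $\int p_0U\,dv$ has equal entries that sum to zero, so this integral vanishes. For each $j$, the matrix with $(t,s)$ entry $\int p_0\,v_tU_{js}\,dv$ satisfies the hypotheses of (S). Its trace is $\int p_0\,(U(v)v)_j\,dv$. Hence (9) holds as soon as

$$\int p_0\,U(v)v\,dv=0.\tag{15}$$

The term $q^{(1)}$ satisfies (14). It contributes $-\theta\nu$ to (15), where

$$\nu=\int p_0\,\zeta\,R(v)v\,dv\in\mathcal E.$$

Since $R(v)v$ is bounded, $\nu$ is bounded uniformly in $\epsilon$.

**Step 5: restoring the zero mean.** For $s\in[-L,L]^n$, let $\Psi(s)$ be the projection in $\mathcal E$ onto the orthogonal complement of $H[s_1,s_2],\dots,H[s_1,\dots,s_n]$. By (I), $\Psi$ is smooth. For distinct nodes its kernel is $\operatorname{span}\{H(s_j)-H(s_k)\}$. By continuity, for all nodes it is symmetric in its arguments and annihilates these differences.

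Let $\ell=\epsilon^{1/(r+1)}$, and let $v_{-t}$ be $v$ without its $t$-th entry. Define the permutation-invariant operator

$$\Gamma(v)=\begin{cases}\Psi(v_1,v_2),&T=2,\\[2pt] \displaystyle\sum_{s\ne t}\ell^{-1}f\big((v_s-v_t)/\ell\big)\,\Psi(v_{-t}),&T\ge3,\end{cases}$$

and put $\bar\Gamma=\int p_0\,(v'Wv)\,\Gamma(v)\,dv$.

We show that $\bar\Gamma^{-1}$ is bounded on $\mathcal E$ as $\epsilon\downarrow0$. For $T=2$, $\bar\Gamma$ does not depend on $\epsilon$. For $T\ge3$, it converges to

$$\sum_{s\ne t}\int\big[p_0(v)\,v'Wv\big]_{v_t=v_s}\,\Psi(v_{-t})\,dv_{-t}.$$

In either case, a null vector $\lambda$ of the limit satisfies $\Psi(s)\lambda=0$ at every $n$-tuple of distinct points in $(-L,L)$. Fix distinct $s_0,\dots,s_n$ in that interval. Then $\lambda=\sum_kc_kH(s_k)$ with $\sum_kc_k=0$, and the coefficients are unique by affine independence. Applying the condition to the tuple that omits $s_k$ gives $c_k=0$. This holds for every $k$, so $\lambda=0$, and the limit is positive definite.

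Now set

$$q^{(2)}=\theta\,(v'Wg)\,\Gamma(v)\,\bar\Gamma^{-1}\nu .$$

This term satisfies (14) and contributes $\theta\nu$ to (15). So $q=q^{(1)}+q^{(2)}$ satisfies (9) exactly.

The derivatives of $q^{(2)}$ of order $k\geq0$ are $O(\theta\ell^{-1-k})$ on the cube. Treating distances below and above $\ell$ separately, we obtain

$$\sup|q_j^{(2)}|+\|p_0q_j^{(2)}\|_r\lesssim\theta\ell^{-1-r}=\theta/\epsilon .$$

With (13), this shows that (8) holds for $\theta=c_1\epsilon$ when $c_1>0$ is a small enough constant.

**Step 6: distance between the two models.** By (12),

$$\gamma=\theta(1-\zeta)Wg+W\big(\langle q^{(2)},H(v_k)\rangle\big)_{k\le T}.$$

The first term is $O(\theta)$ and vanishes unless $A\Lambda^r>1/\epsilon$. By Lemma 1, that event has probability $O(\mu_r(\epsilon))$.

For $T=2$, the second term is zero. For $T\ge3$, consider the summand $(s,t)$ of $q^{(2)}$. It has norm $O(\theta/\ell)$ and vanishes unless $|v_s-v_t|\le L\ell$. Its inner product with $H(v_k)$ is the same for all $k\ne t$. At $k=t$ the inner product differs from this common value by

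$$O(\theta/\ell)\,\|H(v_t)-H(v_s)\|=O(\theta).$$

The second term is therefore $O(\theta)$, and it is nonzero with probability $O(\ell)=O(\mu_r(\epsilon))$. By (11),

$$\chi^2(\mathsf P_{\theta,q},\mathsf P_{0,0})\lesssim c_1^2\,\epsilon^2\mu_r(\epsilon).$$

Take $\epsilon=\epsilon_N$. The right side is $O(c_1^2/N)$, so the $\chi^2$ divergence between the $N$-fold products is at most $e^{Cc_1^2}-1$. For small $c_1$ this is at most one, and the total variation distance is then at most $1/2$.

The two values of $\beta_1$ differ by $c_1\epsilon_N$. By Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), any estimator errs by at least $c_1\epsilon_N/2$ with probability at least $1/4$ under one of the two models. ∎
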